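\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{sp}
\newcommand{\St}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Policy Gradient with Tree Search:\\ Sharp Lookahead Depths for Near-Optimality and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Gradient with Tree Search (PGTS) updates a policy, at the states it visits, along $m$-step lookahead values. Koren et al.\ proved that its stationary set shrinks with $m$ and contains only optimal policies at infinite depth. We determine what finite depth achieves. For effective horizon $H=1/(1-\gamma)$ and diameter $D\le H$, the worst-case depth at which every stationary policy is $\epsilon$-optimal is $\Theta\big(D\ln(H/D)+H\ln(1+D/\epsilon)\big)$, and in each finite MDP some finite depth removes all suboptimal stationary policies. Reaching the stationary set obeys a different law. With two actions, PGTS converges to this set from every initial distribution if $\gamma^{m+1}<1-\gamma$. If $m\ge1$ and $\gamma^{m+1}>1-\gamma$, it can cycle even when every stationary policy is optimal. With $A$ actions, an additional depth of $H\ln(1+\ln A)$ suffices for convergence. We also prove a polynomial iteration bound at finite depth that involves no mismatch coefficient.
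\end{abstract}

\section{Introduction}

Policy gradient (PG) methods are a standard tool in reinforcement learning, and their tabular theory is well developed. Projected PG finds an optimal policy when the initial distribution gives positive mass to every state \cite{agarwal,xiao}, and it does so with any constant step size \cite{liu}. Without such coverage it can stop at a poor policy, because it never corrects its decisions at states it does not visit.

Lookahead is a natural remedy. Multi-step versions of policy iteration and mirror descent converge quickly when all states are updated \cite{efroni1,protopapas}, although partial steps toward a lookahead policy need not improve the value \cite{efroni2}. Winnicki and Srikant \cite{winnicki} showed that a depth of order $H\ln H$ makes trajectory-based Monte Carlo policy iteration converge, assuming exploring starts. Without lookahead, on-line policy iteration reaches a policy that is locally optimal on the states it keeps visiting \cite{bertsekas}, and other asynchronous schemes can oscillate \cite{williams,chen}.

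PGTS, introduced by Kumar et al.\ \cite{kumar}, combines lookahead with updates at visited states only. They proved global convergence for infinite depth and infinite step size. The main theorem of Koren et al.\ \cite{koren} states that the sets $\Pi^m$ of stationary policies decrease with the depth $m$, and that their intersection $\Pi^\infty$ is the set of optimal policies. It gives no bound on the loss at any finite depth, and it does not say whether the iterates approach $\Pi^m$. Koren et al.\ ask whether a finite depth removes all local optima, which depth gives $\epsilon$-optimality, and how fast PGTS converges. They suggest that the diameter may play a role.

The closest later work we know is by DeWeese and Qu \cite{deweese}. They study a different, $k$-step gradient method, bound the loss of its critical points by $8\gamma^kH$, and prove a mismatch-free rate of approach to this level. Their method also handles restricted policy classes, which we do not consider. It optimizes over distributions on deterministic policies, which have $A^S$ coordinates for the full class with $S$ states, and its guarantee is nontrivial only when $k$ is at least of order $H$.

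We strengthen the theorem of \cite{koren} in three ways, without changing the algorithm or assuming coverage.
\begin{itemize}
\item \emph{Quality of stationary points.} We find the depth needed for $\epsilon$-optimality up to absolute constants, jointly in $H$, $D$ and $\epsilon$ (Theorem~\ref{th:static}). For a fixed diameter and a fixed loss per time step, it is logarithmic in the horizon, whereas bounds of the form $\gamma^mH$ require linear depth.
\item \emph{Convergence to stationary points.} We give a depth above which all limit points of PGTS lie in $\Pi^m$ (Theorem~\ref{th:conv}). With two actions the threshold is sharp (Theorem~\ref{th:cycle}), and the worst asymptotic loss falls from at least $H/6$ to less than $1$ within two levels of depth.
\item \emph{Rate.} At a finite depth, and with step sizes at least $\eta$, all but $2S(1/\eta+H^2)/\epsilon$ iterates are $\epsilon$-optimal (Theorem~\ref{th:rate}).
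\end{itemize}
All proofs are in Appendix~\ref{app}.

\section{Preliminaries}

We consider an MDP $(\St,\mathcal A,P,R,\gamma,\mu)$ with $S$ states, $A\ge2$ actions, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and an arbitrary initial distribution $\mu$. Put $H=1/(1-\gamma)$. A policy $\pi$ has values $v^\pi,Q^\pi$, return $J^\pi=\mu^\top v^\pi$ and occupancy measure $d^\pi=\mu^\top(I-\gamma P^\pi)^{-1}$, whose total mass is $H$. The support of $d^\pi$ is $\sigma_\pi$. Optimal quantities carry a star. We write $u_+=\max\{u,0\}$ and $\spn(q)=\max_aq_a-\min_aq_a$.

The action gaps are $\Delta(s,a)=v^*(s)-Q^*(s,a)$, and $\Delta$ is the smallest positive gap. We assume that one exists, since otherwise every policy is optimal. The performance difference lemma \cite{kakade} gives
\begin{equation}\label{eq:pdl}
J^*-J^\pi=\sum_sd^\pi(s)\sum_a\pi(a|s)\Delta(s,a).
\end{equation}

Let $T^\pi v=R^\pi+\gamma P^\pi v$ and $Tv=\max_\pi T^\pi v$. Monotonicity and discounting give, for any constant $c$,
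\begin{equation}\label{eq:bellman}
v^\pi\le Tv^\pi\le T^2v^\pi\le\dots\le v^*,\qquad
0\le u-v\le c\ \Longrightarrow\ 0\le T^nu-T^nv\le\gamma^nc.
\end{equation}
If a set $X$ of states is closed under $P^\pi$, as $\sigma_\pi$ is, then iterating $T^\pi$ shows that
\begin{equation}\label{eq:closed}
T^\pi w\ge w-\zeta\ \text{ on }X\quad\Longrightarrow\quad v^\pi\ge w-H\zeta\ \text{ on }X.
\end{equation}

The MDP has \emph{diameter at most $D$}, where $D\ge1$, if for every state $x$ some stationary policy reaches $x$ in expected time at most $D$ from every state \cite{jaksch}. The value $D=\infty$ imposes no restriction.

\section{Method}

PGTS with depth $m\ge0$ and step sizes $\eta_k>0$ is the iteration
\begin{equation}\label{eq:pgts}
\pi_{k+1}(\cdot|s)=\proj\Big[\pi_k(\cdot|s)+\eta_k\,d^{\pi_k}(s)\,Q_m^{\pi_k}(s,\cdot)\Big],
\qquad Q^\pi_m:=R+\gamma PT^mv^\pi,
\end{equation}
where $\proj$ is the Euclidean projection onto the simplex. Our $Q_m^\pi$ is written $T^mQ^\pi$ in \cite{koren}, and $m=0$ is standard PG. Two examples show what can go wrong at finite depth. They will supply our lower bounds on the depth.

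\begin{example}[Detour MDP]\label{ex:detour}
Fix $1<D<\infty$ and $0<\epsilon<\gamma H$, and let $r=1-\epsilon/(\gamma H)$. There are two states $x,y$, and the process starts at $x$. The actions are \emph{work}, \emph{idle} and \emph{move}. At $x$ every action pays $r$; \emph{move} leads to $y$ and the other two stay at $x$. At $y$, \emph{work} pays $1$ and stays, \emph{idle} pays $0$ and stays, and \emph{move} pays $0$ and leads to $x$ with probability $1/D$, staying otherwise.
\end{example}

The diameter is $D$. The policy $\pi^\circ$ that always idles loses $(r+\gamma H)-rH=\epsilon$. Its value at $y$ is zero, so a search path that ends at $y$ looks very poor. A short search therefore favors the detour only if it has time both to collect the extra reward and to get back to $x$ with high probability. These two requirements produce the two terms in Theorem~\ref{th:static}.

\begin{example}[Relay MDP]\label{ex:relay}
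Fix integers $L,N\ge2$ and $p\in[0,1)$. The decision states are $x_i,y_i$, with indices modulo $2N$, and $\mu$ is uniform on the $x_i$. There are two actions.
\begin{itemize}
\item \emph{Pass} pays $1$ and enters a deterministic corridor. From $x_i$ it arrives at $x_{i-1}$, and from $y_i$ at $x_{i+N}$, after exactly $L$ steps in total. At the $L-1$ interior states of a corridor, both actions pay $1$ and advance.
\item \emph{Loop} pays $0$. From $y_i$ it leads to $x_i$. From $x_i$ it leads to $y_i$ with probability $1-p$ and to $y_{i+N}$ with probability $p$.
\end{itemize}
\end{example}

Always passing is optimal, so $v^*\equiv H$. Suppose the current policy loops between $x_0$ and $y_0$. Passing at $x_1$ then looks bad, and the search prefers to go to $y_1$ and pass there. But $y_1$ is not yet visited, so its action is not updated. If that action is \emph{loop}, the update creates a new trap at $x_1$ while it removes the one at $x_0$. We will show that this can go on forever.

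\section{Stationary Points of PGTS}

\paragraph{Stationarity is a condition on visited states.}
We start from the known description of the fixed points of \eqref{eq:pgts}.

\begin{lemma}[Lemmas 1 and 2 of \cite{koren}]\label{lem:stat}
For any step size $\eta>0$, the following are equivalent:
(i) $\pi$ is a fixed point of \eqref{eq:pgts};
(ii) at each $s\in\sigma_\pi$, the policy $\pi$ uses only maximizers of $Q_m^\pi(s,\cdot)$;
(iii) $T^{m+1}v^\pi=v^\pi$ on $\sigma_\pi$.
\end{lemma}

Let $\Pi^m$ be the set of these policies. By (iii) and \eqref{eq:bellman}, $\Pi^{m+1}\subseteq\Pi^m$.

\paragraph{The diameter determines the required depth.}
Let $M_\epsilon(\gamma,D)$ be the least $m$ such that $\min_{\pi\in\Pi^m}J^\pi\ge J^*-\epsilon$ in every MDP with discount $\gamma$ and diameter at most $D$.

\begin{theorem}[Sharp depth for near-optimal stationary points]\label{th:static}
Let $\pi\in\Pi^m$ and $F=\max_{x\in\sigma_\pi}\big(v^*(x)-v^\pi(x)\big)$, so that $J^*-J^\pi\le F$.
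\begin{enumerate}
\item[(a)] In every MDP, $F\le\gamma^{m+1}H$. For each $m\ge1$ there is a two-action MDP in which a policy in $\Pi^m$ loses exactly $\gamma^{m+1}H$.
\item[(b)] If the diameter is at most $D\le H$ and $n:=m+1-\lceil D\ln(eH/D)\rceil\ge1$, then
\[
F\le\frac{3D\gamma^n}{1-\gamma^n}.
\]
\item[(c)] Let $\gamma\ge1/2$, $2\le D\le\infty$, $0<\epsilon\le H/4$ and $\bar D=\min\{D,H\}$. Then
\[
\frac{\Lambda}{16}\le M_\epsilon(\gamma,D)\le4\Lambda,
\qquad \Lambda=\bar D\ln\frac H{\bar D}+H\ln\Big(1+\frac{\bar D}\epsilon\Big).
\]
The lower bound holds already with two states and three actions.
\end{enumerate}
\end{theorem}

Part (a) is the usual contraction estimate. For a loss of $\rho$ per time step, that is $\epsilon=\rho H$, it asks for depth about $H\ln(1/\rho)$. Part (c) reduces this to $O(D/\rho+D\ln(H/D))$ when $D\le H$, and shows that the logarithm of the horizon cannot be removed.

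\begin{corollary}[Finite depth removes all local optima]\label{cor:finite}
If the bound in Theorem~\ref{th:static}(a) or (b) is smaller than $\Delta$, then $\Pi^m=\Pi^\infty=\arg\max_\pi J^\pi$. In particular, $m\ge H\ln(H/\Delta)$ suffices. No depth that depends only on $S$, $A$, $\gamma$ and the diameter suffices for all MDPs.
\end{corollary}

\section{Limit Points of PGTS}

The return of PGTS is not monotone, and the effective step size $\eta_kd^{\pi_k}(s)$ can vanish at some states. Bounds on $\Pi^m$ therefore do not by themselves bound the loss of the iterates.

\paragraph{Sufficiently bad actions are eliminated.}
Under projected dynamics, even a strictly dominated action can survive forever \cite{sandholm}. The next lemma limits this effect when the update directions stay close to a fixed vector. Let
\[
c_A=\sum_{i=1}^{A-1}\frac1i,\qquad\text{so that }c_2=1\text{ and }c_A\le1+\ln A.
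\]

\begin{lemma}[Elimination]\label{lem:elim}
Let $0=g_1\le\dots\le g_A$ and $\delta\ge0$, and put $\bar g_i=(g_1+\dots+g_i)/i$. Let $j$ be the least index with $g_{j+1}>\bar g_j+\delta$, or $j=A$ if there is none. Then $g_j\le c_A\delta$.

If $j<A$, put $\kappa=(g_{j+1}-\bar g_j-\delta)/2>0$ and $b(\nu)=\sum_{a>j}\nu_a$. For every probability vector $\nu$, every $\alpha\ge0$ and every $q$ with $\spn(q+g)\le\delta$,
\[
b\big(\proj[\nu+\alpha q]\big)\le\big(b(\nu)-\alpha\kappa\big)_+.
\]
\end{lemma}

\paragraph{Convergence has a depth threshold.}
The following condition involves neither $\mu$, nor the number of states, nor the action gaps.

\begin{theorem}[Convergence without coverage]\label{th:conv}
Suppose that $c_A\gamma^{m+1}<1-\gamma$ and $\sum_k\eta_k=\infty$. For every MDP and every initial policy, $v^{\pi_k}$ converges and every limit point of $(\pi_k)$ belongs to $\Pi^m$. Hence $J^*-\lim_kJ^{\pi_k}$ obeys the bounds of Theorem~\ref{th:static}, and it is zero under the condition of Corollary~\ref{cor:finite}.
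\end{theorem}

The idea of using lookahead to obtain a contraction appears in \cite{winnicki}, and that of restricting attention to persistently visited states in \cite{bertsekas}. Here the iterates need not approach $v^*$. We obtain a contraction toward the optimal value of a restricted MDP that depends on the run, even though the search itself is unrestricted.

\begin{theorem}[Cycling below the threshold]\label{th:cycle}
Let $m\ge1$ and $\gamma^{m+1}>1-\gamma$. There are a two-action MDP, a policy $\pi_0$ and a number $\bar\eta$ with the following properties.
\begin{enumerate}
\item[(a)] Every policy in $\Pi^0\supseteq\Pi^m$ is optimal, and the return of standard PG converges to $J^*$ for every constant step size.
\item[(b)] If $\eta_k\ge\bar\eta$ for all $k$, then depth-$m$ PGTS started at $\pi_0$ cycles through suboptimal policies.
\end{enumerate}
If $\gamma^{m+2}\ge1-\gamma$, the cycle can be chosen to have period six and to satisfy $J^*-J^{\pi_k}\ge H/6$ for all $k$.
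\end{theorem}

So although the stationary set can only improve with depth, the outcome of the algorithm can get much worse.

\begin{corollary}[A jump in worst-case performance]\label{cor:jump}
Fix $\gamma$ and $m\ge1$. Let $W_m$ be the supremum of $\limsup_k(J^*-J^{\pi_k})$ over two-action MDPs, initial policies and constant step sizes. Then
\[
W_m\ge H/6\ \text{ if }\gamma^{m+2}\ge1-\gamma,\qquad
W_m=\gamma^{m+1}H<1\ \text{ if }\gamma^{m+1}<1-\gamma.
\]
\end{corollary}

This follows from Theorems~\ref{th:static}(a), \ref{th:conv} and \ref{th:cycle}. For $\gamma=0.99$, it gives $W_m>16$ for $1\le m\le456$ and $W_m<1$ for $m\ge458$.

\paragraph{The rate needs no mismatch coefficient.}
The return may drop whenever the policy enters a new region, so we bound the loss accumulated over the whole run.

\begin{theorem}[Total loss]\label{th:rate}
Let $\eta_k\ge\eta>0$ for all $k$, and put $c=1+\sqrt{A/2}$. For every MDP, depth and initial policy,
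\begin{equation}\label{eq:rate}
\sum_{k=0}^\infty\Big(J^*-J^{\pi_k}-c\,\gamma^{m+1}H^2\Big)_+\le S\Big(\frac1\eta+H^2\Big).
\end{equation}
In particular, if $m+1\ge H\ln(2cH^2/\epsilon)$, at most $2S(1/\eta+H^2)/\epsilon$ iterates fail to be $\epsilon$-optimal. If $\gamma^{m+1}H\le\Delta/2$, then also
\begin{equation}\label{eq:rategap}
\sum_{k=0}^\infty\big(J^*-J^{\pi_k}\big)\le SH\Big(\frac4{\eta\Delta}+H\Big).
\end{equation}
The coefficient of $S/\eta$ in \eqref{eq:rate} cannot be reduced.
\end{theorem}

Our results leave the following questions open.
\begin{itemize}
\item Does PGTS always converge when $\gamma^{m+1}\le1-\gamma\le c_A\gamma^{m+1}$? For two actions this is only the case of equality. In general it concerns at most $1+H\ln c_A$ depths.
\item Theorem~\ref{th:cycle} uses large step sizes. What is the threshold when the step sizes are required to be small?
\end{itemize}

\section{Conclusion}

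Two different depths govern PGTS. The depth that makes its stationary policies nearly optimal is set by the diameter and, for a fixed loss per time step, is logarithmic in the horizon. The positive depth that guarantees convergence for all step sizes is about $H\ln H$. Below it, lookahead can cause failure on problems that standard PG solves. At a depth larger by logarithmic factors, PGTS has polynomial iteration complexity from any initial distribution. These results assume exact values and exact search, and a version based on samples is a natural next step.

\appendix
\section{Proofs}\label{app}

We use three standard facts about $\nu^+=\proj[\nu+\alpha q]$, where $\nu$ is a probability vector and $\alpha\ge0$. First, $\nu^+_a=(\nu_a+\alpha q_a+\lambda)_+$ for some scalar $\lambda$, so adding a constant to $q$ has no effect. Second, $\|\nu^+-\nu\|\le\alpha\|q\|$ in the Euclidean norm. Third, $\nu^+$ is characterized by
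\begin{equation}\label{eq:vi}
\alpha\ip{q,\nu'-\nu^+}\le\ip{\nu^+-\nu,\nu'-\nu^+}\quad\text{for all probability vectors }\nu'.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stat}}
\begin{proof}
We include the argument for completeness. Statements (i) and (ii) are equivalent by \eqref{eq:vi}. With $w=T^mv^\pi$, statement (ii) says that $T^\pi w=Tw$ on $\sigma_\pi$. If it holds, then $Tw\ge w$ and \eqref{eq:closed} give $v^\pi\ge w$ on $\sigma_\pi$. Hence $w=v^\pi$ and $Tw=T^\pi w=v^\pi$ there, which is (iii). Conversely, (iii) gives $T^\pi w\ge T^\pi v^\pi=v^\pi=Tw$ on $\sigma_\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:static}}
\begin{proof}
Write $f=v^*-v^\pi$ and fix $x\in\sigma_\pi$. By Lemma~\ref{lem:stat},
\begin{equation}\label{eq:fx}
f(x)=\big(T^{m+1}v^*-T^{m+1}v^\pi\big)(x).
\end{equation}
Since $0\le f\le H$, the inequality in (a) follows from \eqref{eq:bellman}. Its sharpness is shown in Step~4.

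\textbf{Step 1: a hitting-time tail.}
This is the classical estimate for a variable with bounded mean residual life. Take a stationary policy that reaches $x$ in expected time at most $D$ from every state. Let $\tau$ be its hitting time from a state $s$, and let $G(t)=\E(\tau-t)_+$ for integers $t\ge0$. The Markov property gives $G(t)\le D\Pr(\tau>t)$. Therefore
\[
G(t+1)=G(t)-\Pr(\tau>t)\le(1-1/D)G(t),\qquad\text{so}\qquad G(t)\le De^{-t/D}.
\]
Let $i=\lceil D\rceil$. For $t\ge i-1$ we have $i\Pr(\tau>t)\le G(t-i+1)$, and hence
\begin{equation}\label{eq:tail}
\Pr(\tau>t)\le e^{1-t/D}.
\end{equation}
For $t<i-1$ the right side exceeds one, so \eqref{eq:tail} holds for all $t$.

\textbf{Step 2: part (b).}
Let $t=\lceil D\ln(eH/D)\rceil$, so that $H\Pr(\tau>t)\le D$. The number $T^tv^\pi(s)$ is the optimal value of the $t$-step problem with terminal payoff $v^\pi$. One strategy for that problem is to head for $x$ and to follow $\pi$ after arriving. Rewards are nonnegative, $v^\pi(x)\le H$, and $\gamma^\tau\mathbf 1_{\tau\le t}\ge1-\tau/H-\mathbf 1_{\tau>t}$. Thus
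\[
T^tv^\pi(s)\ge\E[\gamma^\tau\mathbf 1_{\tau\le t}]\,v^\pi(x)\ge v^\pi(x)-2D.
\]
Travelling from $x$ to $s$ and then acting optimally gives, in the same way, the familiar bound $v^*(x)\ge v^*(s)-D$ (cf.\ \cite{jaksch}). So at every state, visited or not,
\[
0\le v^*(s)-T^tv^\pi(s)\le f(x)+3D.
\]
Apply $T$ another $n=m+1-t$ times. By \eqref{eq:bellman} and \eqref{eq:fx}, $f(x)\le\gamma^n(f(x)+3D)$. This proves (b).

\textbf{Step 3: the upper bound in (c).}
Recall that $\gamma\le e^{-1/H}$. If $D\ge H$, part (a) with $m+1=\lceil H\ln(H/\epsilon)\rceil$ gives $M_\epsilon\le\Lambda$. If $D<H$, part (b) with $n=\lceil H\ln(1+3D/\epsilon)\rceil$ gives
\[
M_\epsilon\le D\ln(H/D)+D+1+3H\ln(1+D/\epsilon).
\]
By concavity, $H\ln(1+D/\epsilon)\ge H\ln(1+4D/H)\ge D\ln5\ge D+1$. Hence $M_\epsilon\le4\Lambda$.

\textbf{Step 4: the Detour MDP.}
In Example~\ref{ex:detour}, let $v=v^{\pi^\circ}$. Then $v(y)=0$ and $v(x)=V:=H-\epsilon/\gamma$. Put $\lambda=\gamma(1-1/D)$ and
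\[
\Phi(z)=r+\gamma z-\max\{1,\gamma z/D\}=\min\{\gamma z-(1-r),\ r+\lambda z\}.
\]
For $z\ge0$, the operator $T$ maps the vector $(V,V-z)$ to $(V,V-\Phi(z))$. The map $\Phi$ is increasing and $\Phi(V)<V$, so the sequence $z_k=\Phi^k(V)$ decreases. If $z_m\ge0$, it follows that $T^{m+1}v(x)=V$, that is, $\pi^\circ\in\Pi^m$.

For $z\ge D/\gamma$ we have $\Phi(z)\ge\lambda z$. For $z\le D/\gamma$ we have $\Phi(z)+\epsilon/\gamma=\gamma(z+\epsilon/\gamma)$. Define
\[
B=\min\{D,\gamma V\},\qquad k_1=\frac{\ln(\gamma V/B)}{\ln(1/\lambda)},\qquad k_2=\frac{\ln(1+B/\epsilon)}{\ln(1/\gamma)}.
\]
If $B=\gamma V$, then $k_1=0$ and $z_0=B/\gamma$. Otherwise $B=D$, and induction gives $z_k\ge\lambda^kV\ge B/\gamma$ for $k\le k_1$. In both cases $z_{\lfloor k_1\rfloor}\ge B/\gamma$. For integers $0\le i\le k_2$ we obtain
\[
z_{\lfloor k_1\rfloor+i}\ge\Phi^i(B/\gamma)=\big(\gamma^i(B+\epsilon)-\epsilon\big)/\gamma\ge0.
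\]
Consequently,
\begin{equation}\label{eq:detour}
\pi^\circ\in\Pi^m\quad\text{for all }m\le\lfloor k_1\rfloor+\lfloor k_2\rfloor.
\end{equation}

For $D=H$ and $\epsilon=\gamma^{m+1}H$ we have $B=\gamma H-\epsilon$ and $k_2=m$, so the bound in (a) is attained. Deleting \emph{work} at $x$ and \emph{move} at $y$ leaves two actions per state. This preserves $v^*$, $v^{\pi^\circ}$ and the stationarity of $\pi^\circ$, which completes (a).

\textbf{Step 5: the lower bound in (c).}
Since $M_\epsilon$ is nondecreasing in $D$, we may assume $2\le D\le H$. Apply \eqref{eq:detour} with a loss $\epsilon'$ slightly larger than $\epsilon$. It gives $M_\epsilon\ge\lfloor k_1\rfloor+\lfloor k_2\rfloor+1\ge\max\{k_1,k_2\}$, with $k_1,k_2$ evaluated at $\epsilon'$. By continuity, $M_\epsilon\ge\max\{k_1,k_2\}$ also holds with $k_1,k_2$ evaluated at $\epsilon$.

The hypotheses give $\gamma V=\gamma H-\epsilon\ge H/4$ and $D/4\le B\le D$. They also give $\ln(1/\gamma)\le2/H$ and $\ln(1/\lambda)\le4/D$. Using concavity of the logarithm and $4\epsilon\le H$, we get
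\[
k_1\ge\frac D4\ln\frac H{4D},\qquad
k_2\ge\frac H2\ln\Big(1+\frac D{4\epsilon}\Big)\ge\max\Big\{\frac H8\ln\Big(1+\frac D\epsilon\Big),\ \frac D2\ln2\Big\}.
\]
Thus $k_1+k_2\ge\frac D4\ln(H/D)$. So $\max\{k_1,k_2\}$ is at least one eighth of each of the two terms of $\Lambda$, and hence at least $\Lambda/16$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}
\begin{proof}
Let $\pi\in\Pi^m\subseteq\Pi^0$, $s\in\sigma_\pi$ and $\pi(a|s)>0$. Lemma~\ref{lem:stat} gives $Q^\pi(s,a)=v^\pi(s)$. Hence $\Delta(s,a)\le v^*(s)-Q^\pi(s,a)\le F<\Delta$, so $\Delta(s,a)=0$. By \eqref{eq:pdl}, $\pi$ is optimal. Conversely, by \eqref{eq:pdl} an optimal $\pi$ uses only zero-gap actions on the closed set $\sigma_\pi$. Then $v^\pi=v^*$ there, and \eqref{eq:bellman} puts $\pi$ in every $\Pi^m$.

For the last claim, fix $\gamma$ and $D$ in Example~\ref{ex:detour} and let $\epsilon\downarrow0$. Then $k_2\to\infty$ in \eqref{eq:detour}, while $\pi^\circ$ remains suboptimal.
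\end{proof}

\subsection{Proof of Lemma~\ref{lem:elim}}
\begin{proof}
For $i<j$ we have $g_{i+1}\le\bar g_i+\delta$, and so $\bar g_{i+1}\le\bar g_i+\delta/(i+1)$. Since $\bar g_1=0$, for $j\ge2$ this yields $g_j\le\bar g_{j-1}+\delta\le\delta\sum_{i=1}^{j-1}1/i\le c_A\delta$. For $j=1$ the bound is trivial.

Now let $j<A$ and $\alpha>0$; the case $\alpha=0$ is immediate. After adding a constant to $q$, we can write $q=-g-\xi$ with $\xi\in[0,\delta]^A$. For some scalar $\theta$,
\[
\nu^+_a=\big(\nu_a+\alpha(\theta-g_a-\xi_a)\big)_+.
\]
\textbf{Case 1:} $\theta\le g_{j+1}-\kappa$. Then $\nu_a^+\le(\nu_a-\alpha\kappa)_+$ for all $a>j$. Summing gives $b(\nu^+)\le(b(\nu)-\alpha\kappa)_+$.

\noindent\textbf{Case 2:} $\theta>g_{j+1}-\kappa=\bar g_j+\delta+\kappa$. Then
\[
b(\nu)-b(\nu^+)=\sum_{a\le j}(\nu_a^+-\nu_a)\ge\alpha j(\theta-\bar g_j-\delta)\ge\alpha\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv}}
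\begin{proof}
Let $\alpha_k(s)=\eta_kd^{\pi_k}(s)$ and $X=\{s:\sum_k\alpha_k(s)=\infty\}$. Since $d^{\pi_k}\ge\mu$, the set $X$ contains the support of $\mu$. Let $\Omega$ be the set of limit points of $(\pi_k)$. It is nonempty and compact, and the distance from $\pi_k$ to $\Omega$ tends to zero. With $C=H\sqrt A$,
\begin{equation}\label{eq:move}
\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|\le C\alpha_k(s).
\end{equation}
So at each $s\notin X$, the sequence $\pi_k(\cdot|s)$ converges to some $\bar\pi(\cdot|s)$.

\textbf{Step 1: $X$ is closed under every $\pi\in\Omega$.}
Let $s\in X$, and suppose that $P(s'|s,a)>0$ for some $s'\notin X$. Put $p_k=\pi_k(a|s)$. The flow inequality $d^{\pi_k}(s')\ge\gamma d^{\pi_k}(s)p_kP(s'|s,a)$ shows that $\sum_k\alpha_k(s)p_k<\infty$. By \eqref{eq:move},
\[
p_k^2-p_{k+1}^2\le2p_k(p_k-p_{k+1})\le2C\alpha_k(s)p_k.
\]
The sequence $p_k^2+2C\sum_{i<k}\alpha_i(s)p_i$ is therefore nondecreasing and bounded, so $p_k$ converges. Its limit is zero, because $\sum_k\alpha_k(s)=\infty$. This proves the claim. In particular, $\sigma_\pi\subseteq X$ for all $\pi\in\Omega$.

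\textbf{Step 2: a restricted MDP.}
At states in $X$, allow only the actions that stay in $X$ with probability one. At each $s\notin X$, allow only the mixture $\bar\pi(\cdot|s)$. By Step~1, every $\pi\in\Omega$ is a policy of this restricted MDP, so its action sets are nonempty. Let $\hat\pi$ be a policy that is optimal for it at all states. View $\hat\pi$ as a policy of the original MDP, and put
\[
\hat v=v^{\hat\pi},\qquad E=\max_{\pi\in\Omega}\|\hat v-v^\pi\|_\infty.
\]
For $\pi\in\Omega$ we have $0\le\hat v-v^\pi\le E$. By \eqref{eq:bellman},
\begin{equation}\label{eq:qclose}
0\le Q_m^{\hat\pi}-Q_m^\pi\le\gamma^{m+1}E.
\end{equation}
Here and below, $T$ and $Q_m$ refer to the original MDP.

\textbf{Step 3: limit points are nearly greedy on $X$.}
Fix $s\in X$ and $\delta>\gamma^{m+1}E$. Let $g_a=\max_{a'}Q_m^{\hat\pi}(s,a')-Q_m^{\hat\pi}(s,a)$, and label the actions in increasing order of $g_a$. By \eqref{eq:qclose} and continuity, $\spn(Q_m^{\pi_k}(s,\cdot)+g)\le\delta$ for all large $k$. Since $\sum_k\alpha_k(s)=\infty$, Lemma~\ref{lem:elim} shows that eventually $\pi_k(a|s)=0$ whenever $g_a>c_A\delta$.

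Now let $\delta\downarrow\gamma^{m+1}E$, and set $w=T^m\hat v$ and $\zeta=c_A\gamma^{m+1}E$. Since $Q_m^{\hat\pi}=R+\gamma Pw$, we obtain
\begin{equation}\label{eq:greedy}
T^\pi w\ge Tw-\zeta\quad\text{on }X,\qquad\text{for all }\pi\in\Omega.
\end{equation}

\textbf{Step 4: contraction.}
Let $\pi\in\Omega$. Because $\hat v$ is the value of a policy, $Tw\ge w\ge\hat v$. Step~1, \eqref{eq:greedy} and \eqref{eq:closed} then give $v^\pi\ge\hat v-H\zeta$ on $X$. Outside $X$ the policies $\pi$ and $\hat\pi$ agree, so there $\hat v-v^\pi=\gamma P^\pi(\hat v-v^\pi)\le\gamma E$. Together,
\[
E\le\max\{\gamma,\ c_A\gamma^{m+1}H\}\,E.
\]
The factor is less than one, so $E=0$. All limit points thus have value $\hat v$, and $v^{\pi_k}\to\hat v$. For $\pi\in\Omega$ we now have $w=T^mv^\pi$ and $\zeta=0$. As $\sigma_\pi\subseteq X$, inequality \eqref{eq:greedy} gives condition (ii) of Lemma~\ref{lem:stat}. Hence $\pi\in\Pi^m$.
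\end{proof}

\subsection{Proof of Theorem~\ref{th:cycle}}
\begin{proof}
We use Example~\ref{ex:relay} and write $\beta=\gamma^L$.

\textbf{Step 1: parameters.}
We choose $L$ and $N$ so that
\begin{equation}\label{eq:param}
L\ge m+1,\qquad\beta^2H<1,\qquad1+\beta^NH<\beta H.
\end{equation}
In general, let $L$ be the largest integer with $\gamma^LH>1$. Then $L\ge m+1\ge2$ and $\beta^2H\le\gamma^{L+2}H<1$. The third inequality holds for large $N$.

If $\gamma^{m+2}H\ge1$, let $L$ instead be the largest integer with $\gamma^{L+1}H\ge1$. Again $L\ge m+1$ and $\beta^2H\le\gamma^{L+2}H<1$. Now $\beta H-1\ge\beta H-\gamma\beta H=\beta>\beta^3H$, so we can take $N=3$.

\textbf{Step 2: part (a).}
Let $\pi\in\Pi^0$. Each $x_i$ is visited, so $v^\pi(x_i)\ge Q^\pi(x_i,\text{pass})$. This reads $H-v^\pi(x_i)\le\beta(H-v^\pi(x_{i-1}))$. Going around the ring gives $v^\pi(x_i)=H$ for all $i$, so $\pi$ is optimal.

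For standard PG with constant step size $\eta$ we use the usual monotonicity argument (cf.\ \cite{liu}). Inequality \eqref{eq:vi} with $\nu'=\nu$ gives, at every state,
\[
\big(T^{\pi_{k+1}}v^{\pi_k}-v^{\pi_k}\big)(s)\ge\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|^2/(\eta H).
\]
The same lower bound then holds for $v^{\pi_{k+1}}(s)-v^{\pi_k}(s)$. Values are bounded, so $\pi_{k+1}-\pi_k\to0$. The update is continuous, so all limit points lie in $\Pi^0$ and $J^{\pi_k}\to J^*$.

\textbf{Step 3: the lookahead comparisons.}
From here on, let $\pi_k$ be the policy that loops at $x_k$ and at $y_k,\dots,y_{k+N-1}$, and passes elsewhere. We first examine $\pi_0$ when $p=0$. Its loss $f=H-v^{\pi_0}$ satisfies $f(x_i)=\beta^iH$ for $0\le i<2N$.

Write $K(s,a)=H-Q_m^{\pi_0}(s,a)$, so that the search prefers the action with smaller $K$. Since $L\ge m+1$, the search meets no further decision after passing. Thus $K(s,\text{pass})=\beta f(u)$, where $u$ is the end of the corridor. If \emph{loop} leads from $s$ to $s'$, then $K(s,\text{loop})=1+\gamma(H-T^mv^{\pi_0}(s'))$. Since $m\ge1$, we have $T^mv^{\pi_0}(s')\ge Q^{\pi_0}(s',\text{pass})=H-K(s',\text{pass})$. Therefore
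\[
1\le K(s,\text{loop})\le1+K(s',\text{pass}).
\]
This gives the following table, in which every preference is strict by \eqref{eq:param}.
\begin{center}
\begin{tabular}{llll}
\toprule
State&$K(s,\text{pass})$&$K(s,\text{loop})$&Preferred action\\
\midrule
$x_1$&$\beta H$&$\le1+\beta^{N+2}H$&loop\\
$x_i$, $i\ne1$&$\le\beta^2H$&$\ge1$&pass\\
$y_0$&$\beta^{N+1}H$&$\ge1$&pass\\
$y_N$&$\beta H$&$\le1+\beta^NH$&loop\\
\bottomrule
\end{tabular}
\end{center}
Moreover, $J^*-J^{\pi_0}=\frac H{2N}\sum_{i=0}^{2N-1}\beta^i>\frac H{2N}$. Both $Q_m^{\pi_0}$ and $J^{\pi_0}$ are continuous in $p$. Fix $p>0$ small enough that the strict preferences and this strict lower bound persist.

\textbf{Step 4: the cycle.}
For this $p$, the decision states visited by $\pi_0$ are exactly those in the table. Let $d_{\min}>0$ be their least occupancy and $\kappa>0$ their least preference margin, and put $\bar\eta=2/(d_{\min}\kappa)$. With two actions, a step of size $\eta$ at such a state raises the probability of the preferred action either to one or by at least $\eta d_{\min}\kappa/2$. So for $\eta\ge\bar\eta$, each of these states adopts its preferred action with probability one.

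The other $y_i$ have zero occupancy and do not change. Corridor states do not change either, as their two actions are identical. The new policy loops exactly at $x_1$ and $y_1,\dots,y_N$, so it is $\pi_1$.

The MDP and $\mu$ are invariant under the shift $i\mapsto i+1$. Hence the update maps $\pi_k$ to $\pi_{k+1}$ for every $k$. The run has period $2N$, and each iterate loses more than $H/(2N)$. Taking $N=3$ as in Step~1 gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}
\begin{proof}
Let $\delta=\gamma^{m+1}H$ and fix a state $s$. Write $\nu_k=\pi_k(\cdot|s)$, $d_k=d^{\pi_k}(s)$, $\alpha_k=\eta_kd_k$ and $z_k=\nu_{k+1}-\nu_k$. By \eqref{eq:bellman}, $Q_m^{\pi_k}(s,\cdot)=Q^*(s,\cdot)-\xi_k$ with $\xi_k\in[0,\delta]^A$. Let $\nu^*$ be a point mass on an optimal action at $s$, and put
\[
\ell_k=\ip{\nu_k,\Delta(s,\cdot)}\in[0,H],\qquad\Psi_k=\tfrac12\|\nu^*-\nu_k\|^2\in[0,1].
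\]
Taking $\nu'=\nu^*$ in \eqref{eq:vi} gives the usual three-point estimate (cf.\ \cite{xiao}),
\begin{equation}\label{eq:three}
\alpha_k(\ell_{k+1}-\delta)\le\ip{z_k,\nu^*-\nu_{k+1}}\le\Psi_k-\Psi_{k+1}.
\end{equation}
Taking $\nu'=\nu_k$, and using that the coordinates of $z_k$ sum to zero, gives
\begin{equation}\label{eq:ascent}
\|z_k\|^2\le\alpha_k(\ell_k-\ell_{k+1})-\alpha_k\ip{\xi_k,z_k}
\le\alpha_k(\ell_k-\ell_{k+1})+\tfrac12\alpha_k\delta\sqrt A\,\|z_k\|.
\end{equation}

\textbf{Step 1: a monotone quantity at each state.}
Suppose that $\ell_{k+1}>\ell_k$. Then $\alpha_k>0$, and \eqref{eq:ascent} gives $\|z_k\|\le\alpha_k\delta\sqrt A/2$. The first inequality in \eqref{eq:three} now yields $\ell_{k+1}\le\delta+\sqrt2\|z_k\|/\alpha_k\le c\delta$. It follows that $u_k=(\ell_k-c\delta)_+$ is nonincreasing.

\textbf{Step 2: summation.}
The indices $k$ with $u_{k+1}>0$ form an initial segment. For each of them, \eqref{eq:three} gives $\eta d_ku_{k+1}\le\Psi_k-\Psi_{k+1}$. Hence $\sum_kd_ku_{k+1}\le1/\eta$. Also $\sum_kd_k(u_k-u_{k+1})\le Hu_0\le H^2$. Adding these bounds,
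\[
\sum_kd_ku_k\le1/\eta+H^2.
\]
Restore the dependence on $s$. By \eqref{eq:pdl} and $\sum_sd_k(s)=H$,
\[
\big(J^*-J^{\pi_k}-c\delta H\big)_+\le\sum_sd_k(s)u_k(s).
\]
Summing over $k$ proves \eqref{eq:rate}. If $m+1\ge H\ln(2cH^2/\epsilon)$, then $c\delta H\le\epsilon/2$. Each iterate that is not $\epsilon$-optimal then contributes more than $\epsilon/2$ to the sum, which gives the stated count.

\textbf{Step 3: the bound \eqref{eq:rategap}.}
Let $\delta\le\Delta/2$, and let $s$ have a suboptimal action. Apply Lemma~\ref{lem:elim} with $g=\Delta(s,\cdot)$. The index $j$ is the number of optimal actions, and $\kappa\ge\Delta/4$. So the mass $b_k$ on suboptimal actions satisfies $b_{k+1}\le(b_k-\eta d_k\Delta/4)_+$.

The occupancies $d_k$ over the steps with $b_{k+1}>0$ therefore sum to at most $4/(\eta\Delta)$. At most one further step has $b_k>0$, and its occupancy is at most $H$. Since $\ell_k\le H\mathbf 1_{b_k>0}$, we get $\sum_kd_k\ell_k\le H(4/(\eta\Delta)+H)$. Summing over $s$ and using \eqref{eq:pdl} proves \eqref{eq:rategap}.

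\textbf{Step 4: sharpness of $S/\eta$.}
Take $S$ absorbing states with uniform $\mu$, and two actions with rewards $1$ and $0$. Start from the worse action everywhere and use the constant step size $\eta$. At every depth,
\[
J^*-J^{\pi_k}=H\Big(1-\frac{k\eta H}{2S}\Big)_+.
\]
The sum over $k$ is at least the corresponding integral, which equals $S/\eta$. The left side of \eqref{eq:rate} tends to this sum as $m\to\infty$. Letting $\eta\downarrow0$ shows that the coefficient of $S/\eta$ cannot be less than one.
\end{proof}

\end{document}
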